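# Trial Complexity of Safe Multiloop PID Tuning for Collocated Mechanical Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Additive Gaussian kernels have been proposed to make safe controller tuning scale linearly with the number of gains. This article determines what is achievable when the kernel assumption is replaced by a mechanical one. The plant is any linear mass–spring–damper system with $D$ collocated PID loops, driven by an unknown periodic signal with at most $H$ harmonics. The gains range over a fixed box of stabilizing controllers with phase lead on the signal band. A trial returns only noisy steady-state values of the tracking error and the control effort. We show that $(2D)^{O(\log(1/\epsilon))}$ safe trials suffice for global $\epsilon$-optimality, and that $(DH/\epsilon)^{O(1)}$ suffice when all three gain types can vary. For small $\epsilon\ge e^{-\sqrt D}$, we prove two lower bounds that match up to constants in the exponent. With three gain types and $H\ge\max\{D,\epsilon^{-3}\}$, the complexity is $\min\{H,D^{\log(1/\epsilon)}\}^{\Theta(1)}$. With the integral and derivative gains frozen, it is $D^{\Theta(\log(1/\epsilon))}$ already for polylogarithmic $H$. Thus, tuning fewer gains can be superpolynomially harder. The bounds count trials, not computation or trial duration.**

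***Index Terms*—Additive models, controller tuning, minimax lower bounds, PID control, safe Bayesian optimization (BO).**

## I. Introduction

Precision motion systems contain several feedback loops coupled through a flexible structure. Their gains are often tuned by running a periodic contour and recording two numbers, the tracking error and the control effort. Every trial uses hardware and must be safe, so it matters how the number of trials grows with the number of loops.

Safe BO is widely used for this purpose [1], [2]. Wang et al. [3] proposed SafeCtrlBO, which uses additive Gaussian kernels [4] to tune the nine PID gains of a flexure-joint gantry. Their convergence theorem gives a budget exponential in the dimension. They also argue from information gain that low-order additive structure makes the growth linear. These statements, like the sharper exploration bounds in [5], assume that the unknown functions have bounded norm in a reproducing kernel Hilbert space. That assumption is hard to verify [6], and it does not say what interaction order a physical plant requires.

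Other guarantees start from the plant. Polynomially many cost evaluations suffice for centralized linear quadratic control [7] and for distributed problems with local gradient dominance [8]. For general decentralized controllers, the guarantee in [9] concerns stationary points. The recent PID analysis in [10] optimizes three scalar gains. To our knowledge, matching bounds have not been available for global tuning of many arbitrarily coupled loops.

This article gives such bounds for steady-state costs of linear collocated plants, under the stability and phase-lead assumptions of Section II. Write $L=\log(1/\epsilon)$. The contributions are as follows, where the lower bounds require $\epsilon$ to be small and $L\le\sqrt D$.

1) Safe global tuning takes at most $(2D)^{O(L)}$ trials, whatever the plant order or coupling strength. Interaction order $\Theta(L)$ is sufficient, and in the worst case necessary, to approximate the costs.
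2) If all three gain types vary, $(DH/\epsilon)^{O(1)}$ trials suffice. The reason is a differential identity through which the scalar cost reveals inner products of unobserved signals. For $H\ge\epsilon^{-3}$, every tuner needs $\min\{H,D^L\}^{\Omega(1)}$ trials.
3) If only the proportional gains vary, every tuner needs $D^{\Omega(L)}$ trials, even with $O(L^3\log^2D)$ harmonics.

Several tools are borrowed. Continuation from low-order Taylor coefficients follows Barvinok's interpolation method [11]; see [12] for Taylor methods in high-dimensional approximation and [13] for noisy extrapolation. The elimination argument follows the witness-rank and bilinear-class analyses of [14], [15]. The hard cost functions are modeled on planted parity problems [16] and polynomial ridge bandits [17], [18]. The new ingredients are the PID identity, its use to obtain a low-dimensional witness, and the mechanical realization of the hard functions.

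Section II states the problem. Section III proves the upper bounds, Section IV proves the lower bounds, and Section V concludes.

## II. Problem Statement

### A. Collocated Mechanical Systems

Consider the plant

$$M\ddot q+R\dot q+Sq=Bu,\qquad y=B^\top q\in\mathbb R^D,\tag{1}$$

where $M\succ0$, $R\succ0$, and $S\succeq0$ are real symmetric matrices of any size. The error is $e=w-y$. The periodic signal

$$w(t)=\sqrt2\,\mathrm{Re}\sum_{n=1}^Hw_n\exp(\mathrm i\omega_nt)$$

is the reference minus an output disturbance. Its frequencies are distinct and lie in a band $[\omega_-,\omega_+]$ with $0<\omega_-<\omega_+$. Some $w_n$ may vanish.

Each loop has a continuous-time PID controller. The gains $a=(K_p,K_i,K_d)$ range over $\mathcal A=I_p^D\times I_i^D\times I_d^D$, where the intervals are compact subsets of $(0,\infty)$ and $I_p$ has positive length. We consider two cases. In a *three-gain box*, $I_i$ and $I_d$ also have positive length. In a *one-gain box*, they are single points.

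Let $P_n=B^\top(S-\omega_n^2M+\mathrm i\omega_nR)^{-1}B$. The controller response and steady-state error at $\omega_n$ are

$$Z_n(a)=\mathrm{diag}\big(K_p+\mathrm i(\omega_nK_d-K_i/\omega_n)\big),\qquad e_n(a)=(I+P_nZ_n(a))^{-1}w_n.\tag{2}$$

We assume phase lead on the band:

$$b_0:=\omega_-\min I_d-(\max I_i)/\omega_->0.\tag{3}$$

### B. Safety-Critical Tuning

The mean-square error and effort are

$$E(a)=\sum_n\|e_n(a)\|^2,\qquad U(a)=\sum_n\|Z_n(a)e_n(a)\|^2.\tag{4}$$

Up to monotone transformations, these are steady-state versions of the two metrics in [3]. A gain vector is *safe* if $U(a)\le h$, where $h>1$. An initial gain vector $a_0\in\mathcal A$ is given.

*Definition 1:* A *task* is a plant (1) together with a signal $w$. It is *admissible* if every $a\in\mathcal A$ stabilizes the plant and $E(a_0),U(a_0)\le1$.

The tuner knows the box, the band, $H$, $h$, $a_0$, and a noise level $\sigma>0$. It knows neither the plant nor $w$. A trial at $a\in\mathcal A$ returns $E(a)$ and $U(a)$ with independent $\mathcal N(0,\sigma^2)$ errors.

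*Definition 2:* An *$\epsilon$-solution* is a safe $\hat a\in\mathcal A$ with

$$E(\hat a)\le\min\{E(a):a\in\mathcal A,\ U(a)\le h-\epsilon\}+\epsilon.$$

Let $N(D,H,\epsilon)$ be the least budget with which some adaptive, possibly randomized tuner makes only safe trials and returns an $\epsilon$-solution with probability at least $3/4$ on every admissible task.

Throughout, constants depend only on the three intervals, the band, $h$, and $\sigma$. The positive constants $c,C$ may change between occurrences. We assume $0<\epsilon\le\epsilon_0$ for a sufficiently small constant $\epsilon_0\le h-1$.

## III. Safe Tuning via Local Probing

This section first derives regularity bounds that do not depend on the dimension. It then gives the tuner and analyzes its convergence.

### A. Regularity of the Costs

Put $T_n(a)=(I+P_nZ_n(a))^{-1}P_n$.

*Lemma 1:* For every admissible task, $\|T_n(a)\|\le1/b_0$ on $\mathcal A$. For a constant $\rho>0$, the costs $E,U$ extend holomorphically to the complex $\ell_\infty$-neighborhood $\mathcal A_\rho$ of radius $\rho$, where they are bounded by $C$.

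*Proof:* If $y=P_ng$, then $\mathrm{Im}(y^*g)=\omega_nq^*Rq\ge0$, where $q$ is the corresponding displacement. Suppose $(I+P_nZ_n)y=P_nf$, and take $g=f-Z_ny$. By (3),

$$\mathrm{Im}(y^*f)\ge\mathrm{Im}(y^*Z_ny)\ge b_0\|y\|^2.$$

The case $f=0$ shows that $I+P_nZ_n$ is invertible, and the general case bounds $T_n$. Next,

$$I+P_nZ_n(a')=(I+P_nZ_n(a))\big(I+T_n(a)(Z_n(a')-Z_n(a))\big).\tag{5}$$

Taking $a'=a_0$ gives $\|e_n(a)\|\le C\|e_n(a_0)\|$. For complex $a'$ within a small constant distance of $a$, the last factor has an inverse of norm at most 2, so $\|e_n(a')\|\le2\|e_n(a)\|$. The extension of $E$ is $\sum_ne_n(\bar a)^*e_n(a)$, and $U$ is treated in the same way. □

By Cauchy's estimate, $E$ and $U$ are $C$-Lipschitz on $\mathcal A$ in $\ell_\infty$. Since $U(a_0)\le1<h$, all gains in $\mathcal A$ sufficiently near $a_0$ are safe. Moving $a_0$ slightly inward if necessary, we obtain a known point $a_c$ and a constant $\rho_0>0$ with the following property. Changing each tunable gain of $a_c$ by at most $\rho_0$ gives a point of $\mathcal A$ that is safe for every admissible task. We call this set the *safe cube*.

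*Lemma 2:* Let $F$ be holomorphic and bounded by 1 on the complex $\rho$-neighborhood of a real box containing $a_c$. Let $F^{(j)}$ be its homogeneous Taylor term of degree $j$ at $a_c$. For $k\ge1$, there are real numbers $|\lambda_{kj}|\le C^k$ such that

$$\Pi_kF(a):=\sum_{j=0}^k\lambda_{kj}F^{(j)}(a-a_c)\quad\text{satisfies}\quad|F-\Pi_kF|\le C\vartheta^k$$

on the box. Here $C$, $\vartheta<1$, and the array $(\lambda_{kj})$ depend only on $\rho$ and the $\ell_\infty$-diameter of the box.

*Proof:* The function $f(s)=F(a_c+s(a-a_c))$ is holomorphic and bounded by 1 on the set $\Omega$ of points within a fixed distance of $[0,1]$. Let $\varphi$ map the unit disk conformally onto $\Omega$, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry, $\varphi$ has real coefficients and $\varphi(\vartheta)=1$ for some $\vartheta\in(0,1)$.

The coefficients of $f\circ\varphi$ are bounded by 1. Its degree-$k$ truncation at $\vartheta$ therefore differs from $f(1)$ by at most $\vartheta^{k+1}/(1-\vartheta)$. This truncation equals $\Pi_kF(a)$ when $\lambda_{kj}$ is the degree-$k$ truncation of $\varphi^j$ at $\vartheta$. Finally, $|\lambda_{kj}|\le\|\varphi\|_\infty^j/(1-\vartheta)$. □

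*Lemma 3:*

a) A polynomial of degree at most $n$ that is bounded by 1 on $[-1,1]^p$ has coefficients bounded by $3^{pn}$.

b) Suppose $F$ is holomorphic and bounded by 1 on the polydisk of radius $A=9^p$ in $\mathbb C^p$, and $|F|\le\eta$ on $[-1,1]^p$, where $0<\eta<1$. Then its Taylor coefficients at 0 are bounded by $3\sqrt{A\eta}$.

*Proof:* The Bernstein ellipse of parameter 3 contains the unit disk. Applying Bernstein's growth inequality in each variable, followed by Cauchy's estimate, proves a).

For b), take the least $n$ with $A^{-n}\le\eta$. The Taylor polynomial of degree below $n$ is bounded on the cube by $\eta+2A^{-n}\le3\eta$. By a), its coefficients are at most $3\eta A^{n/2}\le3\sqrt{A\eta}$. The remaining coefficients are at most $A^{-n}$. □

### B. Probing Rule

For $a,a'\in\mathcal A$, write $a-a_c=(x_1,x_2,x_3)$ and $a'-a_c=(x_4,x_5,x_6)$, with $x_l\in\mathbb R^D$. Their *patch* is

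$$\psi(s)=a_c+\tau\Big(\sum_{l=1}^6s^p_lx_l,\ \sum_{l=1}^6s^i_lx_l,\ \sum_{l=1}^6s^d_lx_l\Big),\qquad s\in[-1,1]^{18}.\tag{6}$$

Each direction is thus applied to every gain type. For a one-gain box, omit the variables $s^i,s^d$. Choose the constant $\tau>0$ so that every patch lies in the safe cube and $\psi$ maps the polydisk of radius $9^{18}$ into $\mathcal A_\rho$.

To *measure* a patch, take a grid of mesh $\eta$ in $s$ and average repeated trials at each grid point. Use enough repetitions that, with probability $1-\delta$, every average in the run has error at most $\eta$. An admissible task is *consistent* if its costs are within $\eta$ of all recorded averages. The values of $\eta$ and $t_{\max}$ are fixed in the proof of Theorem 1.

**Algorithm 1: Tuning by patch probing.**

1. Start with an empty list.
2. While the list has fewer than $t_{\max}$ points and two consistent tasks differ by more than $\epsilon/2$ in $E$ or $U$ at some $a\in\mathcal A$:
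   - Append $a$ to the list.
   - Measure the patch of $(a,a')$ for every listed $a'$, including $a$.
3. Take the costs $\hat E,\hat U$ of any consistent task. Return a minimizer of $\hat E$ subject to $\hat U\le h-\epsilon/2$. If there is no such task or point, return $a_0$.

Listed points may be unsafe. They only supply directions, and all trials take place in the safe cube.

### C. Convergence Analysis

*Theorem 1:* Let $0<\delta\le1/4$. On every admissible task, Algorithm 1 makes only safe trials. With probability at least $1-\delta$, it estimates $E$ and $U$ within $\epsilon/2$ on all of $\mathcal A$ and returns an $\epsilon$-solution. It uses at most

$$(2D)^{CL}\log(1/\delta)$$

trials. For a three-gain box, it also uses at most $(DH/\epsilon)^C\log(1/\delta)$ trials.

The proof rests on two lemmas. For $x\in\mathbb R^D$, define

$$e^{(j)}(x)=\Big(\big(-T_n(a_c)\,\mathrm{diag}(x)\big)^je_n(a_c)\Big)_{n\le H}\in\mathbb C^{DH}.$$

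By (5), this is the $j$th Taylor term of the error when $K_p$ moves in direction $x$. Let $\partial^p_x,\partial^i_x,\partial^d_x$ denote derivatives in direction $x$ with respect to $K_p,K_i,K_d$, and put

$$\Box_{x,y}=\tfrac14\big(\partial^p_x\partial^p_y-\partial^d_x\partial^i_y\big).$$

*Lemma 4 (PID identity):* Define $G_0=1$, $G_1=\Box_{x,y}$, and

$$G_{j+1}=2\Box_{x,y}G_j-\Box_{x,x}\Box_{y,y}G_{j-1}.$$

Then, whatever the frequencies,

$$G_jE(a_c)=(j!)^2\,\mathrm{Re}\langle e^{(j)}(x),e^{(j)}(y)\rangle.\tag{7}$$

*Proof:* Fix a harmonic of frequency $\omega$. Its error is holomorphic in the diagonal $z$ of $Z_n$. Let $\partial_x=\sum_lx_l\,\partial/\partial z_l$, and let $\bar\partial_x$ be the conjugate operator. By (2),

$$\partial^p_x=\partial_x+\bar\partial_x,\qquad\partial^d_x=\mathrm i\omega(\partial_x-\bar\partial_x),\qquad\partial^i_x=-\frac{\mathrm i}{\omega}(\partial_x-\bar\partial_x).$$

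The frequency cancels in $\partial^d_x\partial^i_y$. With $X=\partial_x\bar\partial_y$ and $Y=\bar\partial_x\partial_y$, we obtain $2\Box_{x,y}=X+Y$ and $\Box_{x,x}\Box_{y,y}=XY$. Hence $G_j=(X^j+Y^j)/2$ by induction.

Holomorphy gives $X^j\|e_n\|^2=(\partial_y^je_n)^*(\partial_x^je_n)$, and $Y^j$ gives the conjugate. Summing over $n$ proves (7). □

The cancellation occurs because $(1,1/s,s)$ is a null vector of the form $v_1^2-v_2v_3$ for every $s$. Null vectors play the same role in Whittaker's solutions of the Laplace and wave equations [19].

Fix $k=\lceil CL\rceil$ so that $\Pi_k$ has error at most $\epsilon/16$ for both costs of every admissible task. Put

$$r_1=\binom{3D+k}{k},\qquad r_2=(3D+1)^2\Big(1+2DH\binom{k+3}{3}\Big)^2.$$

Let $r=r_1$ for a one-gain box and $r=\min\{r_1,r_2\}$ for a three-gain box. Tildes denote quantities of an alternative task, and $F$ stands for either $E$ or $U$.

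*Lemma 5:* For $\Lambda=(r/\epsilon)^C$, there is a map $\phi:\mathcal A\to\mathbb R^r$, depending only on the true task and satisfying $\|\phi\|\le\Lambda$, with the following property. Suppose the list has $t$ points and the true task is consistent. Then every consistent task has a matrix $W$, with $\|W\|\le\Lambda$, such that

$$\|W\phi(a)\|\le t\Lambda\eta^{1/4}\quad\text{for listed }a,\tag{8}$$

$$|\Pi_k(\tilde F-F)(a)|\le\Lambda\|W\phi(a)\|\quad\text{for all }a\in\mathcal A.\tag{9}$$

*Proof:* Write "poly" for a factor at most $(r/\epsilon)^C$; in particular, $C^k$ is such a factor. Consistency and the Lipschitz bound give $|\tilde F-F|\le C\eta$ on every measured patch. By Lemma 3,

$$\text{every Taylor coefficient of }(\tilde F-F)\circ\psi\text{ has modulus at most }C\sqrt\eta.\tag{10}$$

The line from $a_c$ to $a$ is obtained by setting $s^p_1=s^i_2=s^d_3$ and the other variables to zero. Therefore,

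$$|\Pi_k(\tilde F-F)(a)|\le C^k\sqrt\eta\quad\text{for listed }a.\tag{11}$$

If $r=r_1$, let $\phi(a)$ consist of the monomials in $a-a_c$ of degree at most $k$. Let the two rows of $W$ be the coefficients of $\Pi_k(\tilde E-E)$ and $\Pi_k(\tilde U-U)$. Cauchy's estimate bounds these coefficients by $C^k$, and the claims follow from (11).

Now suppose that the box is three-gain and $r=r_2$.

*Step 1: A linear recursion.* For $a-a_c=(x_1,x_2,x_3)$ and $\alpha\in\mathbb Z_{\ge0}^3$, define $f_\alpha(a)$ by

$$e^{(j)}(\theta_1x_1+\theta_2x_2+\theta_3x_3)=\sum_{|\alpha|=j}\theta^\alpha f_\alpha(a).$$

Regard $f(a)=(f_\alpha(a))_{|\alpha|\le k}$ as a real vector, and call $|\alpha|$ the level. For $\alpha\ne0$, its component at harmonic $n$ satisfies

$$f_{\alpha,n}=-T_n(a_c)\sum_{l:\alpha_l>0}\mathrm{diag}(x_l)f_{\alpha-1_l,n},$$

where $1_l$ is the $l$th unit multi-index. Thus $f(a)=f^0+\mathcal T(a)f(a)$, with $\|f^0\|\le C$. The matrix $\mathcal T(a)$ is linear in $a-a_c$ with bounded coefficients, has norm at most $C$, and raises the level by one. Hence $\mathcal T(a)^{k+1}=0$, and both $\|(I-\mathcal T(a))^{-1}\|$ and $\|f(a)\|$ are at most $C^k$.

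*Step 2: The costs.* By (2) and (5), the $j$th Taylor coefficient of $e_n(a_c+s(a-a_c))$ is

$$\sum_{|\alpha|=j}(-\mathrm i/\omega_n)^{\alpha_2}(\mathrm i\omega_n)^{\alpha_3}f_{\alpha,n}(a).$$

Since $Z_n$ is affine in $a$, it follows that $\Pi_kF(a)=q_F(a,f(a))$. Here $q_F(a,f)$ is a real quadratic form in $(1,a-a_c)\otimes f$ whose coefficients are at most poly. Steps 1 and 2 apply equally to the alternative task.

*Step 3: Aligning the tasks.* Take listed $a,a'$ and $\theta,\theta'\in[-1,1]^3$. Apply (7) with $x=\sum_{l\le3}\theta_lx_l$ and $y=\sum_{l\le3}\theta'_lx_{l+3}$. In patch coordinates, $G_j$ is a combination of derivatives of order $2j$ with absolute coefficient sum at most $C^j$.

By (10) and $(2j)!/(j!)^2\le4^j$, the two tasks' values of $\mathrm{Re}\langle e^{(j)}(x),e^{(j)}(y)\rangle$ differ by at most $C^k\sqrt\eta$ for $j\le k$. Applying Lemma 3a) in $(\theta,\theta')$ gives

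$$\big|\mathrm{Re}\langle f_\alpha(a),f_{\alpha'}(a')\rangle-\mathrm{Re}\langle\tilde f_\alpha(a),\tilde f_{\alpha'}(a')\rangle\big|\le C^k\sqrt\eta,\qquad|\alpha|=|\alpha'|\le k.\tag{12}$$

For real matrices $X,\tilde X$ of equal shape, put $|X|=(X^\top X)^{1/2}$, and let $\|\cdot\|_1$ be the trace norm. Minimizing over orthogonal $Q$ gives

$$\begin{aligned}\min_Q\|\tilde X-QX\|_{\mathrm F}^2&=\|X\|_{\mathrm F}^2+\|\tilde X\|_{\mathrm F}^2-2\big\||\tilde X||X|\big\|_1\\&\le\big\||\tilde X|-|X|\big\|_{\mathrm F}^2\le\|\tilde X^\top\tilde X-X^\top X\|_1.\end{aligned}$$

The last step is the Powers–Størmer inequality [20]. Apply this at each level, with columns $f_\alpha(a)\in\mathbb R^{2DH}$ for listed $a$. There are at most $t(k+1)^2$ columns. By (12), there is a block-diagonal orthogonal $Q$ with

$$\|Qf(a)-\tilde f(a)\|\le tC^k\eta^{1/4}\quad\text{for listed }a.\tag{13}$$

*Step 4: The witness.* Let $g(a)=(1,a-a_c)\otimes(1,f(a))$ and $\phi(a)=g(a)\otimes g(a)\in\mathbb R^{r_2}$. Define

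$$\ell_0=Qf(a)-\tilde f^0-\tilde{\mathcal T}(a)Qf(a),\qquad\ell_F=\tilde q_F(a,Qf(a))-q_F(a,f(a)).$$

These are linear in $\phi(a)$, so $(\ell_0,\ell_E,\ell_U)=W\phi(a)$ with $\|W\|\le\mathrm{poly}$. For every $a\in\mathcal A$,

$$\ell_0=(I-\tilde{\mathcal T}(a))(Qf-\tilde f),\qquad|\ell_F-\Pi_k(\tilde F-F)|\le\mathrm{poly}\cdot\|Qf-\tilde f\|.$$

Together with (11) and (13), these relations prove (8). The first also gives $\|Qf-\tilde f\|\le C^k\|\ell_0\|$, and the second then proves (9). □

*Proof of Theorem 1:* Safety holds because every patch lies in the safe cube. Put $\nu=(\epsilon/(16\Lambda^2))^2$. Let $t_{\max}$ be the least positive integer $t$ with $2^t>(1+t\Lambda^2/\nu)^r$, so that $t_{\max}=O(r\log(r/\epsilon))$. Set $\eta=(\nu/t_{\max}^3)^2$, and work on the event that all averages are accurate.

For listed points $a_1,\dots,a_t$, let

$$V_t=\nu I+\sum_{s\le t}\phi(a_s)\phi(a_s)^\top.$$

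If $\phi(a)^\top V_t^{-1}\phi(a)\le1$, then (8) gives, for each consistent task,

$$\|W\phi(a)\|^2\le\|WV_tW^\top\|\le\nu\Lambda^2+t^3\Lambda^2\sqrt\eta\le2\nu\Lambda^2.$$

By (9) and the choice of $k$, that task is within $\epsilon/8+2\epsilon/16=\epsilon/4$ of the truth at $a$. Such an $a$ cannot be appended. Every appended point therefore at least doubles $\det V_t$, and

$$2^t\nu^r\le\det V_t\le(\nu+t\Lambda^2)^r.$$

The list never reaches length $t_{\max}$, so the loop ends with all consistent tasks within $\epsilon/2$ of the truth. The output is then safe. Every $a$ with $U(a)\le h-\epsilon$ is feasible in Step 3, so the output is an $\epsilon$-solution.

There are at most $t_{\max}^2$ patches, each with at most $(C/\eta)^{18}$ points. By a Gaussian union bound, $C\eta^{-2}\log(t_{\max}/(\eta\delta))$ repetitions per point suffice. The total is at most $(r/\epsilon)^C\log(1/\delta)$. Finally, $r_1\le(3D+1)^k$ and $r_2\le(DH/\epsilon)^C$. □

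The mechanical structure and (3) entered only through the bound on $T_n$. Theorem 1 therefore extends to any class of linear plants with a known uniform bound on $\|T_n(a)\|$, with constants depending on that bound.

## IV. Lower Bounds

### A. Statements

*Theorem 2:* Suppose $e^{-\sqrt D}\le\epsilon\le\epsilon_0$.

a) For either kind of box and $H\ge\epsilon^{-3}$, we have $N(D,H,\epsilon)\ge\min\{H,D^L\}^c$.

b) For a one-gain box and $H\ge CL^3\log^2D$, we have $N(D,H,\epsilon)\ge D^{cL}$.

Both bounds hold on tasks with at most $D+H$ degrees of freedom for which all of $\mathcal A$ is safe.

*Theorem 3:* The costs of every admissible task are uniformly within $\epsilon$ of polynomials of degree at most $CL$. If $e^{-\sqrt D}\le\epsilon\le\epsilon_0$, there is an admissible task with $O(L^2)$ harmonics whose cost $E$ is at uniform distance greater than $\epsilon$ from every sum of functions of fewer than $\lfloor cL\rfloor$ gains each.

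### B. Construction of the Plants

Let $\omega_0$ be the midpoint of the band, and let $z_j$ be the response of controller $j$ at $\omega_0$. As $a$ ranges over $\mathcal A$, the vector $z$ ranges over $\mathcal Z^D$, where $\mathcal Z=I_p+\mathrm i[b_-,b_+]$ and $b_-\ge b_0$.

A *cell* consists of a probability vector $\beta\in\mathbb R^D$, a number $\xi>0$, and a complex number $\gamma$ with $|\gamma|=1$. Its profile is

$$\Phi(\zeta)=\frac{1+\mathrm{Re}(\gamma\exp(\mathrm i\xi\zeta))}{\mathrm{Im}\,\zeta},\qquad\zeta\in\mathcal Z.$$

*Lemma 6:* Take $m$ cells with nonnegative weights $\kappa_l$ of sum at most 1, and define

$$Y_j=\sum_{l=1}^m\kappa_l\beta_{l,j}\Phi_l(\beta_l^\top z),\qquad E^\circ=\sum_jY_j,\qquad U^\circ=\sum_j|z_j|^2Y_j.$$

For $0<\eta\le1/2$, there is a task with $H'\le Cm\log^2(1/\eta)$ harmonics and $D+H'$ degrees of freedom whose costs are within $\eta$ of $E^\circ,U^\circ$ on $\mathcal A$. Every positive gain vector in a box satisfying (3) stabilizes its plant.

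*Proof:* *Step 1: Quadrature.* The Poisson formula gives

$$\Phi(\zeta)=\int_{\mathbb R}\frac{d\mu(t)}{|t+\zeta|^2},\qquad d\mu(t)=\frac{1+\mathrm{Re}(\gamma\exp(-\mathrm i\xi t))}{\pi}\,dt\ge0.$$

Write $\zeta=x+\mathrm iy$. The integrand $((t+x)^2+y^2)^{-1}$ is holomorphic in $(x,y)$ on the complex $b_0/4$-neighborhood of the rectangle $\mathcal Z$, where it is bounded by $C/(1+t^2)$.

Richter's theorem [21] states that the integrals of $p$ real integrable functions against a positive measure are reproduced by a positive measure with at most $p$ atoms. Apply it to $1/(1+t^2)$ and to the integrand's Taylor coefficients of degree at most $j$ at the center of the rectangle. This uses $O(j^2)$ atoms.

Since $\int(1+t^2)^{-1}d\mu\le2$, the difference of the two integrals is bounded by $C$ on the neighborhood. Its Taylor terms through degree $j$ vanish, so Lemma 2 bounds it by $C\vartheta^j$ on $\mathcal Z$. Taking $j=O(\log(1/\eta))$ for every cell, we approximate $E^\circ,U^\circ$ within $\eta/2$ by

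$$\sum_{n\le H'}\frac{\mu_n}{|t_n+\beta_n^\top z|^2},\qquad\sum_{n\le H'}\frac{\mu_n\sum_j\beta_{n,j}|z_j|^2}{|t_n+\beta_n^\top z|^2},\tag{14}$$

where $\mu_n\ge0$ and $t_n\in\mathbb R$.

*Step 2: Modes.* Choose distinct rational $\omega_n$ near $\omega_0$ and a small $\varsigma>0$. Put $\theta_n=t_n+\mathrm i\varsigma$ and $g_n=\sqrt{\beta_n}$, taken entrywise. Give mode $n$ mass $m_0$, damping $\varsigma/\omega_n$, stiffness $m_0\omega_n^2+t_n$, and input row $g_n^\top$. Add $D$ modes of unit mass, unit damping, and stiffness $m_0$, whose input rows are the coordinate vectors. Set $w_n=\sqrt{\mu_n}\,g_n/\theta_n$.

As $m_0\to\infty$, we have $P_n\to g_ng_n^\top/\theta_n$. Hence, uniformly on $\mathcal A$,

$$e_n(a)\to\frac{\sqrt{\mu_n}\,g_n}{\theta_n+g_n^\top Z_n(a)g_n}.$$

First take $\varsigma$ and all $|\omega_n-\omega_0|$ small, and then take $m_0$ large. The costs are then within $\eta/2$ of (14).

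*Step 3: Stability.* For large $m_0$, we have $S\succeq\omega_-^2M$, and $B$ has full column rank. Regard the gains as diagonal matrices. A nonzero closed-loop eigenvalue $s$ has displacement $q\ne0$ and satisfies $\alpha_3s^3+\alpha_2s^2+\alpha_1s+\alpha_0=0$, where $y=B^\top q$ and

$$\alpha_3=q^*Mq,\quad\alpha_2=q^*Rq+y^*K_dy,\quad\alpha_1=q^*Sq+y^*K_py,\quad\alpha_0=y^*K_iy.$$

Here $\alpha_1\ge\omega_-^2\alpha_3>0$, and (3) gives $0\le\alpha_0<\omega_-^2\alpha_2$. Thus $\alpha_1\alpha_2>\alpha_0\alpha_3$, and the Routh–Hurwitz criterion gives $\mathrm{Re}\,s<0$.

For $s=0$, the integrators force $y=0$. Then $q^*Sq=y^*u=0$, so $q=0$. Full column rank of $B$ forces the integrator state to vanish as well. Hence zero is not an eigenvalue. □

Fix a constant $\kappa\in(0,1]$ such that total weight $\kappa$ implies $E^\circ,U^\circ\le1/2$. With this total weight, Lemma 6 gives admissible tasks with $U\le1$ on all of $\mathcal A$.

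*Lemma 7:* Let $v$ be a random index of admissible tasks with $U_v\le1$. Suppose fixed functions $E_0,U_0$ satisfy $\min E_v\le\min E_0-2\epsilon$ for every $v$, and

$$\mathbb E_v\big[(E_v(a)-E_0(a))^2+(U_v(a)-U_0(a))^2\big]\le\Delta\le\epsilon^2/4$$

for every $a\in\mathcal A$. Then $N\ge\sigma^2/\Delta$.

*Proof:* Success implies $E_v(\hat a)\le E_0(\hat a)-\epsilon$. If the observations are generated from $(E_0,U_0)$, the trials and output are independent of $v$. This event then has probability at most $\Delta/\epsilon^2\le1/4$. With observations generated from $(E_v,U_v)$, it must have probability at least $3/4$.

By the chain rule, the relative entropy of the first joint law of $v$ and the transcript with respect to the second is at most $N\Delta/(2\sigma^2)$. Pinsker's inequality gives $1/2\le\sqrt{N\Delta/(4\sigma^2)}$. □

### C. Proofs of the Lower Bounds

Write $I_p=[p_0,p_0+\ell]$, $\xi_0=\pi/\ell$, and $\varrho=\exp(-\xi_0b_+)$. The function $\chi(\zeta)=\exp(\mathrm i\xi_0(\zeta-p_0))$ has modulus at most 1 on $\mathcal Z$, and

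$$\chi(p_0+\mathrm ib_+)=\varrho,\qquad\chi(p_0+\ell+\mathrm ib_+)=-\varrho.\tag{15}$$

From now on, $k=\lfloor c_0L\rfloor$, with a constant $c_0\le1$ small enough that $\varrho^k\ge\sqrt\epsilon$. For small $\epsilon_0$,

$$2\le k\le\sqrt D,\qquad\kappa\varrho^k/b_+\ge3\epsilon.\tag{16}$$

Since $D\ge L^2$, decreasing $\epsilon_0$ also makes $D$ larger than any given constant.

*Proof of Theorem 2a):* Choose a family $\mathcal I$ of

$$m=\min\Big\{\binom Dk,\lfloor H^{3/4}\rfloor\Big\}$$

distinct $k$-element sets of loops. Let $v$ be uniform on $\{\pm1\}^D$, and put $v_J=\prod_{j\in J}v_j$. For each $J\in\mathcal I$, use a cell of weight $\kappa/m$, with $\beta_J$ uniform on $J$, $\xi=k\xi_0$, and $\gamma=-v_J\exp(-\mathrm ik\xi_0p_0)$. Then

$$E_v^\circ=\frac\kappa m\sum_{J\in\mathcal I}\frac{1-v_J\,\mathrm{Re}\prod_{j\in J}\chi(z_j)}{\mathrm{Im}(\beta_J^\top z)}.\tag{17}$$

The function $U_v^\circ$ is the same sum with the additional factor $k^{-1}\sum_{j\in J}|z_j|^2$ in each term. Define $E_0,U_0$ by deleting the terms containing $v_J$. Then $\min E_0=\kappa/b_+$. By (15), some gain vector has $\chi(z_j)=v_j\varrho$ for all $j$, and there $E_v^\circ=\kappa(1-\varrho^k)/b_+$.

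Apply Lemma 6 with $\eta=m^{-1/2}$. For small $\epsilon_0$, it uses at most $Cm\log^2m\le H$ harmonics. The variables $v_J$ are orthonormal, so the mean-square bound in Lemma 7 holds with $\Delta=C/m$.

Moreover, $\binom Dk\ge D^{k/2}\ge\epsilon^{-3}$, so $m\ge\lfloor\epsilon^{-9/4}\rfloor$. Thus $\eta\le\epsilon$ and $\Delta\le\epsilon^2/4$, and (16) supplies the required gap. Lemma 7 gives $N\ge cm$, which proves the claim. □

*Proof of Theorem 2b):* Now $\mathrm{Im}\,z_j=b:=b_+$ for every loop. Form $D'=\lfloor D/2\rfloor$ disjoint pairs of loops. Independent uniform signs $v_j$ assign one member of each pair to a group "$+$" and the other to a group "$-$". The groups act like the two sides of a gantry whose motor wiring is unknown.

Let $\beta^\pm$ be uniform on the two groups, and put

$$\chi_\pm=\chi\big((\beta^\pm)^\top z\big),\qquad X=(\chi_+-\chi_-)/2.$$

For $l=0,\dots,k$, use a cell of weight $\kappa2^{-k}\binom kl$, with

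$$\beta=\frac{l\beta^++(k-l)\beta^-}{k},\qquad\xi=k\xi_0,\qquad\gamma=-(-1)^{k-l}\exp(-\mathrm ik\xi_0p_0).$$

Its profile at $\beta^\top z$ is $(1-\mathrm{Re}[\chi_+^l(-\chi_-)^{k-l}])/b$. By the identity $\frac lk\binom kl=\binom{k-1}{l-1}$ and its mirror image, the sums of $Y_j$ over the two groups are

$$Y_\pm=\frac{\kappa}{2b}\big(1\mp\mathrm{Re}[\chi_\pm X^{k-1}]\big).$$

Consequently,

$$E_v^\circ=\frac\kappa b(1-\mathrm{Re}\,X^k),\qquad U_v^\circ=\sum_\pm Y_\pm\sum_j\beta_j^\pm|z_j|^2.$$

Take $E_0=\kappa/b$ and $U_0=\frac\kappa{2b}\sum_j(\beta_j^++\beta_j^-)|z_j|^2$. Neither depends on $v$, and they differ from $E_v^\circ,U_v^\circ$ by at most $C|X|^{k-1}$. Setting the two groups' proportional gains to the two endpoints in (15) gives $X=\varrho$.

At any fixed gain vector,

$$|X|\le\frac{\xi_0}{2D'}\Big|\sum_{j\le D'}v_jd_j\Big|,$$

where $d_j$ is the gain difference within pair $j$, so $|d_j|\le\ell$. Khintchine's inequality and $k\le\sqrt D$ give

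$$\mathbb E_v|X|^{2k-2}\le(Ck/D)^{k-1}\le D^{-(k-1)/4}.$$

Apply Lemma 6 with $\eta=D^{-k}\le\epsilon$. It uses $O(k^3\log^2D)$ harmonics. By (16), Lemma 7 applies with $\Delta=CD^{-(k-1)/4}\le\epsilon^2/4$, giving $N\ge D^{cL}$. □

*Proof of Theorem 3:* The first assertion follows from Lemmas 1 and 2. For the second, use (17) with a single set $J$ and $v_J=1$, and take $\eta=\epsilon$ in Lemma 6.

Consider the $2^k$ gain vectors with $\chi(z_j)=s_j\varrho$ for $j\in J$, where $s_j=\pm1$ and only those $k$ proportional gains vary. A function of fewer than $k$ gains has zero correlation with $\prod_js_j$ on these points. The correlation of $E$ has modulus at least $\kappa\varrho^k/b_+-\epsilon\ge2\epsilon$. The uniform approximation error is therefore at least $2\epsilon$. □

### D. Comparison of the Bounds

*Corollary 1:* For $e^{-\sqrt D}\le\epsilon\le\epsilon_0$, Theorems 1 and 2 give the following complexities.

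| Gains that vary | Harmonics | $N(D,H,\epsilon)$ |
|---|---|---|
| $K_p,K_i,K_d$ | any $H$ | at most $(DH/\epsilon)^{O(1)}$ |
| $K_p,K_i,K_d$ | $H\ge\max\{D,\epsilon^{-3}\}$ | $\min\{H,D^L\}^{\Theta(1)}$ |
| $K_p$ only | $H\ge CL^3\log^2D$ | $D^{\Theta(L)}$ |

The separation between the first and last rows occurs on the same tasks. Take $\epsilon=1/D$ with $D$ large. The tasks of Theorem 2b) have $O(\log^5D)$ harmonics and require $D^{\Omega(\log D)}$ trials. By Lemma 6, they remain admissible if $I_i$ and $I_d$ are widened by a small constant that preserves (3). Theorem 1 then learns both costs uniformly in $D^{O(1)}$ safe trials, which solves the original one-gain problem. Probing $K_i$ and $K_d$ thus helps even when their final values are prescribed.

These results also delimit the scaling discussed in [3]. On this plant class, a budget exponential in $D$ is unnecessary at fixed accuracy. However, for unrestricted $H$ and every exponent $p$, there is a fixed accuracy at which no tuner succeeds with $O(D^p)$ trials. This does not contradict guarantees that assume a fixed additive order, because Theorem 3 shows that the mechanics does not supply one.

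## V. Conclusion

This article determined, up to constants in the exponent and in the ranges of Corollary 1, the number of trials needed to tune collocated PID loops safely from scalar steady-state costs. The worst-case interaction order grows as $\log(1/\epsilon)$. When the signal has few harmonics, varying all three gain types together avoids the resulting quasi-polynomial cost.

The results are information-theoretic. Algorithm 1 has large exponents and is not claimed to be computationally efficient. The hard tasks use unknown disturbances and closely spaced, lightly damped modes. It remains open whether two gain types suffice for a bound polynomial in $D$, $H$, and $1/\epsilon$.
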